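# A Single-Time Proof of State Evolution for Vector Approximate Message Passing in a Model Mismatch Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi and Kabashima derived state evolution (SE) equations for vector approximate message passing (VAMP) with a mismatched posterior by postulating that the messages are Gaussian. We give a short proof that does not use this postulate. It covers rotationally invariant matrices, a signal-plus-Gaussian initialization and any fixed number of iterations, under moment conditions and regularity of both halves of the algorithm along the SE trajectory. Convergence is in probability. The proof uses no two-time covariance and inverts no Gram matrix. For regular SE fixed points, under the additional conditions stated below, we also verify their two accompanying claims: these points are stationary for the replica symmetric functional, and linearized VAMP, with its scalar parameters frozen, becomes unstable exactly at the de Almeida–Thouless threshold.

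## I. Introduction

Vector approximate message passing (VAMP) [2], [3] performs approximate inference in generalized linear models. Takahashi and Kabashima [1] analyzed it when the postulated prior and channel differ from the actual ones. Their main result is a scalar state evolution (SE). They then matched its fixed points with the replica symmetric (RS) saddle points, and its microscopic instability with the de Almeida–Thouless (AT) condition [4]. Their derivation assumes that the messages are Gaussian. The rigorous arguments known to us obtain Gaussianity by determining the joint law of all iterates, which is far more than the SE records.

We show that the joint law is not needed. Up to a negligible error, every message is a multiple of the signal plus $Gc$, where $G$ is a Gaussian matrix with a fixed number of columns. The vector $c$ depends on the whole history, but by rotational symmetry only its length matters. Gaussian integration by parts makes each outgoing message asymptotically orthogonal to all columns of $G$, and this gives the next message the same form. The SE follows from two elementary lemmas on Gaussian and Haar matrices and a law of large numbers for the data.

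Sections II and III fix the model and the algorithm. Section IV states the three results and carries out the induction. Section V discusses examples, and Section VI concludes. The appendices contain the remaining proofs.

### A. Additional related works

The standard proofs of SE for VAMP [2], [7], [8] use the conditioning technique of [5], [6]. The multi-layer result of [8] allows mismatched estimators, and [9] connects it to the equations of [1]. Finite-sample bounds appear in [10] and spectral initialization in [11]. Thus it is the proof, rather than the validity of SE, that is new here.

Conditioning proofs regress each iterate on the earlier ones. They need the limits of all two-time inner products, and must exclude or separately treat singular Gram matrices. Çakmak et al. [13] instead use Lu's Householder dice representation [12]. They obtain finite-sample results for linear models by comparison with a two-time SE. A diagrammatic approach is developed in [14].

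We borrow two ideas. Exposing a Haar matrix along a Gram–Schmidt basis is the device of [12], [13]. Writing an iterate as a combination of Gaussian vectors with dependent weights, tracking only the length of the weight vector, and integrating by parts uniformly in the weights is the method of Li and Wei [15] for Gaussian matrices. We observe that for VAMP these ideas close into a single-time induction, and that one rotation supplies the required uniformity.

For the instability result, the underlying freeness heuristic appears in [16]. The use of concentration to obtain freeness uniformly over diagonal matrices appears in [17].

## II. Setup

The signal $x_0\in\mathbb R^N$ has i.i.d. entries with law $q_{x_0}$. Given $z_0=Ax_0\in\mathbb R^M$, the observations $y_i\sim q_{y|z}(\cdot\mid z_{0,i})$ are drawn independently. Here $A=USV^\top$, where $S$ is rectangular diagonal and $U,V$ are Haar orthogonal, independent of each other and of $x_0$. Limits are taken in probability as $N\to\infty$ with $M/N\to\delta\in(0,\infty)$. We assume the following throughout.

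* **(A1)** $S$ is deterministic. The eigenvalue distribution of $S^\top S$ converges weakly, together with its mean, to the law of a variable $\lambda$ with $0<\mathbb E\lambda<\infty$. For large $N$ the eigenvalues lie in a closed set $\Lambda\subset[0,\infty)$.
* **(A2)** The second moment $T_x$ of $q_{x_0}$ is positive and finite, and $\int y^2q_{y|z}(dy\mid z)$ is bounded by a polynomial in $z$.

An independent random $S$ with these properties almost surely is covered by conditioning.

The letter $v$ stands for $x$ or $z$, and
$$(n_x,\delta_x,w_x,O_x,S_x)=(N,1,1,V,I),\qquad (n_z,\delta_z,w_z,O_z,S_z)=(M,\delta,\lambda,U,S).$$
For a pair of numbers $(a_x,a_z)$ we write $a(\lambda)=a_x+\lambda a_z$. Put $T_z=T_x\mathbb E\lambda/\delta$, and let $\mathsf x_0\sim q_{x_0}$, $\mathsf z_0\sim\mathcal N(0,T_z)$ and $\mathsf y\sim q_{y|z}(\cdot\mid\mathsf z_0)$. We abbreviate $d_x=x_0$, $d_z=(z_0,y)$, and likewise $\mathsf d_x=\mathsf x_0$, $\mathsf d_z=(\mathsf z_0,\mathsf y)$.

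For arrays with $n$ rows, let $\langle a,b\rangle=a^\top b/n$. For vectors, $\|a\|^2=\langle a,a\rangle$, and $a\simeq b$ means $\|a-b\|\to0$. The unnormalized Euclidean norm is $|\cdot|$.

We write $a\Rightarrow\mathsf a$ if the empirical law of the rows of $a$ tends to the law of $\mathsf a$ in the Wasserstein distance $W_2$. This is equivalent to weak convergence together with convergence of second moments [18, Theorem 6.9], and it is unaffected by $\simeq$. By the mapping theorem and uniform integrability, it implies
$$\frac1n\sum_i\psi(a_i)\to\mathbb E\psi(\mathsf a)\tag{1}$$
for every Borel $\psi$ of at most quadratic growth that is almost surely continuous at $\mathsf a$.

## III. Vector approximate message passing

Inference uses a postulated prior $p_{x_0}$, a postulated channel $p_{y|z}$ and an inverse temperature $\beta\in(0,\infty]$. Let
$$\phi_x(h,Q)=\frac1\beta\log\int e^{\beta(hx-Qx^2/2)}p_{x_0}(x)^\beta\,dx,$$
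and define $\phi_z(h,Q,y)$ in the same way from $p_{y|z}(y\mid z)$. For $\beta=\infty$, take the corresponding maximum, assumed to be attained at a unique point. The denoisers are $g_v=\partial_h\phi_v$, and $g_v'=\partial_hg_v$. They act entrywise, and we suppress the argument $y$.

A superscript $N$ marks the scalars computed by the algorithm. We omit iteration indices and put $k'=3-k$.

> **Algorithm 1 (VAMP).** Start from $\hat Q^N_{1v}=\hat Q_{1v}$ and $h_{1v}=\hat m_{1v}v_0+\sqrt{\hat\chi_{1v}}\,\xi_v$, where $\xi_x,\xi_z$ are standard Gaussian vectors independent of everything else. The choice $h_{1v}=0$ is included. Alternate the following two parts.
>
> *Factorized part* ($k=1$): $\hat v_1=g_v(h_{1v},\hat Q^N_{1v})$, and $\chi^N_{1v}$ is the mean of the entries of $g_v'(h_{1v},\hat Q^N_{1v})$.
>
> *Gaussian part* ($k=2$): with $K=\hat Q^N_{2x}I+\hat Q^N_{2z}A^\top A$,
> $$\hat x_2=K^{-1}(h_{2x}+A^\top h_{2z}),\quad \hat z_2=A\hat x_2,\quad \chi^N_{2x}=\tfrac1N\operatorname{Tr}K^{-1},\quad \chi^N_{2z}=\tfrac1M\operatorname{Tr}AK^{-1}A^\top.$$
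>
> *Message passing* (after part $k$): $h_{k'v}=\hat v_k/\chi^N_{kv}-h_{kv}$ and $\hat Q^N_{k'v}=1/\chi^N_{kv}-\hat Q^N_{kv}$.

If an operation is undefined, all later outputs are set to zero. In the setting of Theorem 1 this has vanishing probability.

## IV. Analysis

### A. SE

Part $k$ of the SE maps parameters $\theta_{kv}=(\hat Q_{kv},\hat m_{kv},\hat\chi_{kv})$ to macroscopic variables $\mu_{kv}=(\chi_{kv},m_{kv},q_{kv})$. The recursion starts from the constants of Algorithm 1.

*Factorized part.* Let $\mathsf h_v=\hat m_{1v}\mathsf v_0+\sqrt{\hat\chi_{1v}}\,\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $\mathsf d_v$. Evaluating $g_v,g_v'$ at $(\mathsf h_v,\hat Q_{1v},\mathsf y)$, set
$$\chi_{1v}=\mathbb E g_v',\qquad m_{1v}=\mathbb E[\mathsf v_0g_v],\qquad q_{1v}=\mathbb E g_v^2.\tag{2}$$

*Gaussian part.* With $\kappa(\lambda)=\hat m_2(\lambda)/\hat Q_2(\lambda)$ and $Z_{vv'}=\delta_v^{-1}\mathbb E[w_vw_{v'}/\hat Q_2(\lambda)^2]$, set
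$$\chi_{2v}=\frac1{\delta_v}\mathbb E\frac{w_v}{\hat Q_2(\lambda)},\qquad m_{2v}=\frac{T_x}{\delta_v}\mathbb E[w_v\kappa],\qquad q_{2v}=\frac{T_x}{\delta_v}\mathbb E[w_v\kappa^2]+\sum_{v'}Z_{vv'}\hat\chi_{2v'}.\tag{3}$$

*Message passing.* After part $k$, set
$$\theta_{k'v}=\Gamma_v(\mu_{kv})-\theta_{kv},\qquad \Gamma_v(\chi,m,q)=\Big(\frac1\chi,\ \frac{m}{T_v\chi},\ \frac{q-m^2/T_v}{\chi^2}\Big).\tag{4}$$

These are equations (8)–(27) of [1]. The $\hat\chi$ updates listed there print $\hat m^2$ where their derivation gives $m^2$.

We call $\theta_k=(\theta_{kx},\theta_{kz})$ *regular* if $\chi_{kx},\chi_{kz}\ne0$ and the following holds.

* **For $k=1$:** for $Q$ near $\hat Q_{1v}$, the function $g_v$ is locally absolutely continuous in $h$ and $g_v^2+|g_v'|\le C(1+h^2+y^2)$. Moreover, $g_v$ and $g_v'$ are almost surely continuous at $(\mathsf h_v,\hat Q_{1v},\mathsf y)$. For $v=x$, omit $y$.
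* **For $k=2$:** $\inf_{\lambda\in\Lambda}|\hat Q_2(\lambda)|/(1+\lambda)>0$.

**Theorem 1.** *Assume (A1) and (A2), and fix a number of iterations during which the SE parameters are regular. At each of these iterations, for $k=1,2$ and $v=x,z$,*
$$\hat Q^N_{kv}\to\hat Q_{kv},\qquad\big(\chi^N_{kv},\ \langle v_0,\hat v_k\rangle,\ \|\hat v_k\|^2\big)\to\mu_{kv}.\tag{5}$$
*Moreover, $(d_v,h_{1v})\Rightarrow(\mathsf d_v,\mathsf h_v)$ and $O_v^\top(h_{2v}-\hat m_{2v}v_0)\Rightarrow\mathcal N(0,\hat\chi_{2v})$.*

We run the factorized part in the original coordinates (*side 1*) and the Gaussian part in the singular bases (*side 2*). The signal, message and estimate on the two sides are
$$(s_{1v},u_{1v},\hat u_{1v})=(v_0,h_{1v},\hat v_1),\qquad (s_{2v},u_{2v},\hat u_{2v})=O_v^\top(v_0,h_{2v},\hat v_2).$$
In particular $s_{2v}=S_vs_{2x}$. We call $(x_0,s_{2x},z_0,y)$ the *data*. Beyond the data, VAMP uses $U$ and $V$ only to *send* vectors across, by applying $O_v^\top$ on side 1 or $O_v$ on side 2.

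The following lemmas are proved in Appendix A.

**Lemma 1 (only the length matters).** *Let $d\Rightarrow\mathsf d$, and let $G$ be an $n\times r$ standard Gaussian matrix independent of $d$, with $r$ fixed. Let $c\in\mathbb R^r$ be any random vector with $|c|\to\sigma$. Write $c=|c|Re_1$ with $R$ orthogonal. Then*
$$(d,GR,Gc)\Rightarrow(\mathsf d,\Xi,\sigma\Xi_1),$$
*where $\Xi\sim\mathcal N(0,I_r)$ is independent of $\mathsf d$.*

**Lemma 2 (crossing sides).** *Consider a procedure that sends a fixed number of vectors in a fixed order. Each is a function of the data, of $\xi_x,\xi_z$, and of the vectors received earlier. On an extended probability space there are four independent standard Gaussian matrices $G_{kv}$, independent of the data, with the following properties. Each has $n_v$ rows and a fixed number of columns, and $\xi_v$ is a column of $G_{1v}$. If a vector $f$ sent from side $k$ satisfies*
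$$\langle G_{kv},f\rangle\to0,\qquad\langle s_{kv},f\rangle\to\alpha T_v,\qquad\|f\|^2\to\alpha^2T_v+\sigma^2,$$
*then the vector received is $\simeq\alpha s_{k'v}+G_{k'v}c$ for a random $c$ with $|c|^2\to\sigma^2$.*

**Lemma 3 (the data).** *We have $d_v\Rightarrow\mathsf d_v$. Also, $\langle s_{2x},F(S^\top S)s_{2x}\rangle\to T_x\mathbb EF(\lambda)$ for every continuous $F$ on $\Lambda$ of at most linear growth.*

We also use Chebyshev's inequality in the following form. Let $\gamma,\gamma'$ be distinct columns of the matrices $G_{kv}$. Let $B$ be deterministic with bounded operator norm, and let $a$ be a function of the data with $\|a\|$ bounded in probability. Then
$$N^{-1}(\gamma^\top B\gamma-\operatorname{Tr}B)\to0,\qquad N^{-1}\gamma^\top B\gamma'\to0,\qquad N^{-1}\gamma^\top a\to0.\tag{6}$$
Since there are finitely many columns, these limits can be combined with any coefficients that are bounded in probability, however they depend on the columns.

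*Proof of Theorem 1.* Apply Lemma 2 to VAMP. We show by induction that on entering part $k$,
$$\hat Q^N_{kv}\to\hat Q_{kv},\qquad u_{kv}\simeq\hat m_{kv}s_{kv}+G_{kv}c_v,\qquad|c_v|^2\to\hat\chi_{kv}\tag{7}$$
for some random $c_x,c_z$. The initialization has this form. By Lemmas 1 and 3, (7) implies the distributional claims of the theorem. We first deduce (5) from it, together with
$$\langle G_{kv},\hat u_{kv}\rangle-\chi_{kv}c_v\to0.\tag{8}$$

*Factorized part.* Write $c_v=|c_v|Re_1$. Lemmas 1 and 3 give $(d_v,G_{1v}R,u_{1v})\Rightarrow(\mathsf d_v,\Xi,\mathsf h_v)$, with $\xi=\Xi_1$. Append $\hat Q^N_{1v}$ as a constant column and apply (1). This gives (5), and also
$$R^\top\langle G_{1v},\hat u_{1v}\rangle\to\mathbb E[\Xi\, g_v]=\chi_{1v}\sqrt{\hat\chi_{1v}}\,e_1.$$
The equality uses Gaussian integration by parts in $\Xi_1$ and the independence of the other coordinates. Multiplying by $R$ gives (8).

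*Gaussian part.* Put $B_{vv'}=S_v(\hat Q_{2x}I+\hat Q_{2z}S^\top S)^{-1}S_{v'}^\top$. By regularity these diagonal matrices are bounded, and using $\hat Q^N_2$ in place of $\hat Q_2$ changes them by $o(1)$ in operator norm. Therefore
$$\hat u_{2v}\simeq\sum_{v'}B_{vv'}u_{2v'}\simeq S_v\,\kappa(S^\top S)\,s_{2x}+\sum_{v'}B_{vv'}G_{2v'}c_{v'}.$$
By (A1), $\operatorname{Tr}B_{vv}/n_v\to\chi_{2v}$ and $\operatorname{Tr}B_{vv'}^\top B_{vv'}/n_v\to Z_{vv'}$. Take the inner products of the display with $s_{2v}$, with itself and with $G_{2v}$. Lemma 3 and (6) then give (5) and (8).

*Message passing.* Drop the indices $k,v$, and let $(\hat Q',\hat m',\hat\chi')$ be the update (4). The vector sent is $f=\hat u/\chi^N-u$. By (6)–(8),
$$\langle G,u\rangle-c\to0,\quad\langle s,u\rangle\to\hat mT,\quad\|u\|^2\to\hat m^2T+\hat\chi,\quad\langle u,\hat u\rangle\to\hat mm+\chi\hat\chi.$$
Hence $\langle G,f\rangle\to0$, $\langle s,f\rangle\to m/\chi-\hat mT=\hat m'T$, and
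$$\|f\|^2\to\frac q{\chi^2}-\frac{2\hat mm}{\chi}+\hat m^2T-\hat\chi=(\hat m')^2T+\hat\chi'.$$
Since also $1/\chi^N-\hat Q^N\to\hat Q'$, Lemma 2 gives (7) for the next part. ∎

The proof never shows that $c_v$ converges, and never compares it with an earlier coefficient vector. Linearly dependent iterates therefore need no separate treatment. The independence across iterations postulated in [1] is neither used nor asserted.

### B. Replica analysis

The RS free energy of [1] is $-\operatorname{extr}\Phi$. The variables are $\theta_1$, $\theta_2$ and $\mu_v=(\chi_v,m_v,q_v)$ with $\chi_v>0$, and
$$\begin{aligned}\Phi={}&\Phi_1+\Phi_2+\sum_{k,v}\delta_v\Big[\tfrac12\Big(q_v+\frac{\chi_v}\beta\Big)\hat Q_{kv}-m_v\hat m_{kv}-\tfrac12\chi_v\hat\chi_{kv}\Big]-\sum_v\frac{\delta_v}2\Big[\frac{\log\chi_v}\beta+\frac{q_v-m_v^2/T_v}{\chi_v}\Big],\\ \Phi_1={}&\sum_v\delta_v\,\mathbb E\phi_v(\mathsf h_v,\hat Q_{1v}),\qquad \Phi_2=\frac12\mathbb E\Big[\frac{\hat\chi_2(\lambda)+T_x\hat m_2(\lambda)^2}{\hat Q_2(\lambda)}-\frac{\log|\hat Q_2(\lambda)|}\beta\Big].\end{aligned}$$
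The last factor $1/\beta$ is missing from the RS formula printed in [1], but is present in its one-step replica symmetry breaking formula. We take $\Phi$ as an explicit function and make no claim about the true free energy.

**Theorem 2.** *Let $\theta_1,\theta_2$ be regular, with $\hat\chi_{1v}>0$ and $\mathbb E|\phi_v(\mathsf h_v,\hat Q_{1v})|<\infty$. Then $(\theta_1,\theta_2)$ is a fixed point of the SE if and only if all partial derivatives of $\Phi$ vanish at $(\theta_1,\theta_2,\mu)$ for some $\mu$. In that case $\mu_v=\mu_{1v}=\mu_{2v}$.*

The proof, in Appendix B, is the direct differentiation indicated in [1], [9].

### C. Microscopic instability of VAMP and AT instability

Fix a regular SE fixed point, and suppose that $g_v'$ is bounded for $Q$ near $\hat Q_{1v}$. Since $\Gamma_v$ is injective, $\chi_{1v}=\chi_{2v}=:\chi_v$. Let $\chi_v^{(2)}=\mathbb E(g_v')^2$, and define the $2\times2$ matrices
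$$P_{vv'}=Z_{vv'}/\chi_v^2,\qquad\Delta=\operatorname{diag}\big(\chi_v^{(2)}/\chi_v^2-1\big),\qquad J=(P-I)\Delta.$$

When $\lambda$ is not constant, the AT matrix of [1] is
$$W_{vv'}=\frac{2\chi_v^{(2)}}{\delta_v}\frac{\partial^2\mathcal F}{\partial\chi_v\partial\chi_{v'}},\qquad 2\mathcal F=\operatorname*{extr}_{\omega_x,\omega_z}\Big[\sum_v\delta_v\chi_v\omega_v-\mathbb E\log|\omega(\lambda)|\Big]-\sum_v\delta_v\log\chi_v,$$
where the extremum is taken on the branch through $\omega=\hat Q_2$.

Let $\rho(\cdot)$ denote the largest eigenvalue. AT instability means $\rho(W)>1$. It follows from $\det(I-W)<0$, which is the inequality displayed in (28) and (29) of [1], after restoring a missing square in each.

Now take any random state $(h_{1v},\hat Q^N_{1v})_{v=x,z}$ of VAMP with the statistics of the SE fixed point:
$$(d_v,h_{1v})\Rightarrow(\mathsf d_v,\mathsf h_v),\qquad\hat Q^N_{1v}\to\hat Q_{1v}.\tag{9}$$
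The state may depend on $A$ and $y$ in any way. It can be a microscopic fixed point, whose existence is presupposed in [1] and is not asserted here. By Theorem 1, it can also be any fixed iterate of VAMP started at $\theta_1$.

Let $\mathcal J$ be the Jacobian of one iteration with respect to $(h_{1x},h_{1z})$ at this state. As in the leading-order calculation of [1], the scalars $\chi^N,\hat Q^N$ are held fixed.

**Theorem 3.** *Assume (A1), (A2) and (9), at a regular SE fixed point with $g_v'$ bounded as above.*

*(a) Let $\eta=(\eta_x,\eta_z)$ be independent of everything else, with independent centered entries of variances $\epsilon=(\epsilon_x,\epsilon_z)$ in the two blocks. For every fixed $t$,*
$$\mathbb E_\eta\|(\mathcal J^t\eta)_v\|^2\to(J^t\epsilon)_v.$$
*If $\epsilon_x,\epsilon_z>0$, then $|J^t\epsilon|^{1/t}\to\rho(J)$ as $t\to\infty$.*

*(b) If $\lambda$ is not constant, then $J$ and $W$ have real eigenvalues, and $\rho(J)-1$ and $\rho(W)-1$ have the same sign. Moreover, $\det(I-J)=\det P\,\det(I-W)$ with $\det P>0$.*

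Thus, with $N\to\infty$ taken first, linearized perturbations grow exponentially exactly when the AT instability holds. Part (b) is proved in Appendix C and part (a) in Appendix D.

## V. Examples

We check the denoiser conditions for the two postulated models simulated in [1].

For a Laplace prior of rate $a$ and a Gaussian channel at $\beta=\infty$,
$$g_x=\operatorname{sign}(h)(|h|-a)_+/Q,\qquad g_z=(h+y)/(1+Q).$$
Here $\theta_1$ is regular whenever $\hat Q_{1x},\hat Q_{1z},\hat\chi_{1x}>0$, because $\mathsf h_x$ then avoids the jumps of $g_x'$ almost surely. The actual channel $y=\operatorname{sign}z$ is allowed, since (A2) requires no continuity.

For the Ising prior and the step likelihood at $\beta=1$, we have $g_x=\tanh h$. The function $g_z$ is the mean of a Gaussian restricted to a half-line, so $0<g_z'\le1/Q$. Here $\theta_1$ is regular whenever $\hat Q_{1z}>0$.

In both cases $g_v'$ is bounded, as Theorem 3 requires.

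## VI. Summary and conclusion

Under (A1), (A2) and regularity, we proved the mismatched SE for any fixed number of iterations by propagating the single statement (7). We also matched its regular fixed points with the RS and AT formulas, under the conditions of Theorems 2 and 3. The argument is short because it discards the directions of the coefficient vectors. It does not supply two-time statistics, finite-sample rates or spectral initialization, for which see [10], [11], [13].

## Appendix A: Derivation of SE

### A. Proof of Lemma 1

Let $\psi$ be bounded and Lipschitz. Given $d$, the average of $\psi(d_i,G_i)$ has variance $O(1/n)$. Its conditional mean tends to $\mathbb E\psi(\mathsf d,\Xi)$ by (1). Second moments also converge, so $(d,G)\Rightarrow(\mathsf d,\Xi)$.

Every rotation of the last $r$ coordinates is an isometry that preserves the law of $(\mathsf d,\Xi)$. Hence, for every realization of $R$, the empirical laws of $(d,GR)$ and $(d,G)$ are at the same $W_2$ distance from that law. Finally, $Gc=|c|GRe_1\simeq\sigma GRe_1$. ∎

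### B. Proof of Lemma 2

By Lemma 3, $\|s_{kv}\|^2\to T_v>0$, so we may ignore the event that a signal is zero. Drop the index $v$. We build families $b_{1,i}$ and $b_{2,i}$, each orthonormal for $\langle\cdot,\cdot\rangle$, such that $Ob_{2,i}=b_{1,i}$. Start from $b_{k,0}=s_k/\|s_k\|$.

Suppose the $j$th vector $f$ is sent from side $k$. Extend the family on that side by a unit vector $b_{k,j}$, determined by the past, so that $f$ lies in the span of the family. If $f$ was already in the span, any measurable choice will do. Then reveal the image $b_{k',j}$. This determines the vector received.

Given the past, $U$ and $V$ are independent, and each is uniform subject to its revealed pairs. Indeed, such a uniform law is the unique one invariant under the orthogonal maps of side $k'$ that fix the vectors revealed there. Conditioning on one more image preserves invariance under the maps that also fix this image. The data are the first instance, because they reveal one pair for each matrix and $y$ depends on the matrices only through $z_0$.

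Let $\Pi$ be the projection onto the span of $b_{k',0},\dots,b_{k',j-1}$. By the same invariance, $b_{k',j}$ is conditionally uniform on the unit sphere of $\ker\Pi$. Take a fresh standard Gaussian vector $\tilde\gamma$ and put
$$\gamma_j=\Pi\tilde\gamma+\|\tilde\gamma-\Pi\tilde\gamma\|\,b_{k',j}.$$
By polar decomposition in $\ker\Pi$, the vector $\gamma_j$ is standard Gaussian given the past, which includes all earlier $\gamma_i$. Since $\Pi$ has bounded rank, $\gamma_j\simeq b_{k',j}$.

Let $G_{k'}$ consist of the $\gamma_j$ produced on side $k'$, together with $\xi_v$ if $k'=1$. All columns of the four matrices are then independent of each other and of the data.

The vector received is exactly
$$\sum_{i=0}^j\langle b_{k,i},f\rangle\,b_{k',i}.$$
Its terms are of three kinds.

* The term $i=0$ is $\simeq\alpha s_{k'}$.
* If step $i$ arrived on side $k$, then $b_{k,i}\simeq\gamma_i$, a column of $G_k$. The coefficient tends to zero by hypothesis.
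* If step $i$ arrived on side $k'$, then $b_{k',i}\simeq\gamma_i$, a column of $G_{k'}$.

Let $c$ collect the coefficients of the third kind, padded with zeros. Parseval's identity gives $|c|^2=\|f\|^2-\alpha^2T+o(1)\to\sigma^2$. ∎

### C. Proof of Lemma 3

The law of large numbers gives $x_0\Rightarrow\mathsf x_0$. The vector $s_{2x}$ has the law of $\|x_0\|\gamma/\|\gamma\|$, with $\gamma$ standard Gaussian and independent of $x_0$. Let $\lambda_i$ be the diagonal entries of $S^\top S$. For bounded $F$, Chebyshev's inequality gives $N^{-1}\sum_iF(\lambda_i)\gamma_i^2\to\mathbb EF(\lambda)$. Truncation extends this to linear growth, since the $\lambda_i$ are uniformly integrable by (A1). This proves the second claim. In particular, $\tau=\|z_0\|^2\to T_z$.

Condition on $\tau$. By passing to subsequences, we may treat it as a deterministic sequence tending to $T_z$. The vector $z_0$ is then uniform on a sphere. Any $j\in\{1,2\}$ of its coordinates have density proportional to
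$$\big(1-|a|^2/(M\tau)\big)_+^{(M-j-2)/2}.$$
This density tends pointwise to that of $\mathcal N(0,T_zI_j)$ and is eventually at most $Ce^{-|a|^2/(4T_z)}$.

For bounded Borel $\psi$, exchangeability and dominated convergence now show that the average of $\psi(z_{0,i},y_i)$ has mean tending to $\mathbb E\psi(\mathsf d_z)$ and variance tending to zero. The same density bound and (A2) make $z_{0,1}^2+y_1^2$ uniformly integrable. By truncation, second moments converge as well. ∎

## Appendix B: RS calculation

We have $\partial_h\phi_v=g_v$ and $\partial_Q\phi_v=-(g_v^2+g_v'/\beta)/2$. For $\beta=\infty$ this is the envelope theorem. Regularity allows differentiation under the expectations. Using Gaussian integration by parts for the derivative in $\hat\chi_{1v}$, we obtain for both $k$
$$\nabla_{\theta_{kv}}\Phi_k=\delta_v\Big(-\tfrac12\big(q_{kv}+\chi_{kv}/\beta\big),\ m_{kv},\ \tfrac12\chi_{kv}\Big).$$
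Thus stationarity of $\Phi$ in $\theta_{kv}$ says that $\mu_v=\mu_{kv}$. Stationarity in $q_v$, $m_v$ and $\chi_v$, taken in that order, gives the three coordinates of $\theta_{1v}+\theta_{2v}=\Gamma_v(\mu_v)$.

By (4), an SE fixed point is characterized by $\Gamma_v(\mu_{1v})=\theta_{1v}+\theta_{2v}=\Gamma_v(\mu_{2v})$. Since $\Gamma_v$ is injective, the two systems coincide. Here $\chi_{1v}>0$ because $\phi_v$ is convex in $h$ and $\chi_{1v}\neq0$. This proves Theorem 2. ∎

## Appendix C: de Almeida–Thouless instability condition

The matrix $\delta_v\chi_v^2P_{vv'}=\mathbb E[w_vw_{v'}/\hat Q_2(\lambda)^2]$ is symmetric, and it is positive definite because $\lambda$ is not constant. For the inner product with weights $\delta_v\chi_v^2$, the matrices $P\succ0$ and $\Delta\succeq0$ are therefore self-adjoint.

The extremum condition in $\mathcal F$ is $\chi_v=\delta_v^{-1}\mathbb E[w_v/\omega(\lambda)]$. At $\omega=\hat Q_2$ its Jacobian $\partial\chi/\partial\omega=-Z$ is invertible, so the branch is well defined. Since $2\,\partial\mathcal F/\partial\chi_v=\delta_v(\omega_v-1/\chi_v)$,
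$$W=\operatorname{diag}(\chi_v^{(2)})\big[\operatorname{diag}(\chi_v^{-2})-Z^{-1}\big].$$
Exchanging the two factors preserves the characteristic polynomial and gives $W'=(I-P^{-1})(I+\Delta)$. The determinant formula follows from
$$I-J=P(I-W').$$

The eigenvalues of $W$ and $J$ are those of the self-adjoint matrices $(I+\Delta)^{1/2}(I-P^{-1})(I+\Delta)^{1/2}$ and $\Delta^{1/2}(P-I)\Delta^{1/2}$. Hence they are real, and
$$\rho(W)\le1\iff\Delta(I+\Delta)^{-1}\preceq P^{-1}\iff\Delta^{1/2}P\Delta^{1/2}\preceq I+\Delta\iff\rho(J)\le1.$$
Both middle conditions say that $\Delta^{1/2}(I+\Delta)^{-1/2}P^{1/2}$ has norm at most one. The same chain holds with strict inequalities. This proves Theorem 3(b). ∎

## Appendix D: Microscopic instability of VAMP

By (1) and (9), the scalars of one iteration tend to their fixed-point values. Up to $o(1)$ in operator norm, we therefore have $\mathcal J=OLO^\top D$. Here $O=\operatorname{diag}(V,U)$, $D=\operatorname{diag}(D_x,D_z)$, and
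$$L_{vv'}=B_{vv'}/\chi_v-\mathbf 1_{v=v'}I,\qquad D_v=\operatorname{diag}\big(g_v'(h_{1v},\hat Q^N_{1v})\big)/\chi^N_{1v}-I.$$
The matrix $L$ is deterministic and bounded, and
$$\operatorname{Tr}L_{vv}/n_v\to0,\qquad\operatorname{Tr}L_{vv'}^\top L_{vv'}/n_v\to(P-I)_{vv'}.\tag{10}$$
With probability tending to one, $D$ belongs to the set $\mathcal D$ of diagonal matrices with entries in a fixed interval $[-C,C]$. Moreover,
$$\operatorname{Tr}D_v/n_v\to0,\qquad\operatorname{Tr}D_v^2/n_v\to\Delta_{vv}.\tag{11}$$
It suffices to find the limit of
$$\Psi(D,O)=\mathbb E_\eta\big\|\big((OLO^\top D)^t\eta\big)_v\big\|^2=\frac1{n_v}\sum_{v'}\epsilon_{v'}\big|[(OLO^\top D)^t]_{vv'}\big|_{\rm F}^2,$$
where $|\cdot|_{\rm F}$ is the Frobenius norm.

*Deterministic $D$.* Let $D\in\mathcal D$ be a deterministic sequence satisfying (11). Only the variances of $\eta$ enter $\Psi$, so take $\eta_v=\sqrt{\epsilon_v}\,\xi_v$. Apply Lemma 2 to the linear iteration.

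Suppose the current blocks are $\simeq G_{1v}c_v$ with $|c_v|^2\to\epsilon_v$. By (6) and (11), their images under $D$ satisfy the hypotheses of Lemma 2 with $\alpha=0$ and $\sigma^2=(\Delta\epsilon)_v$. After they cross to side 2 and are multiplied by $L$, (6) and (10) give the hypotheses with $\alpha=0$ and $\sigma^2=(J\epsilon)_v$. They thus return to side 1 in the original form, with $J\epsilon$ in place of $\epsilon$.

After $t$ iterations, the squared norms tend to $(J^t\epsilon)_v$. They are at most a constant times $\|\xi_x\|^2+\|\xi_z\|^2$, and so are uniformly integrable. Hence
$$\bar\Psi(D):=\mathbb E_O\Psi(D,O)\to(J^t\epsilon)_v.\tag{12}$$

*Arbitrary $D$.* We use the following concentration inequality [19, Theorem 5.17]. For $M,N\ge3$, consider Haar measure on any connected component of $\mathrm O(N)\times\mathrm O(M)$. A function that is $\ell$-Lipschitz for the Frobenius norm deviates from its mean by more than $a$ with probability at most $2\exp(-c_0\min(M,N)a^2/\ell^2)$, where $c_0>0$ is absolute.

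Telescoping the product shows that, for $D\in\mathcal D$, the function $\Psi$ is $C'N^{-1/2}$-Lipschitz in $O$ for the Frobenius norm. It is also $C'$-Lipschitz in $D$ for the operator norm. Changing the sign of a column moves $O$ by $2$, so the means on the four components differ by $o(1)$, uniformly in $D$. For fixed $a>0$ and large $N$, it follows that
$$\mathbb P\big(|\Psi(D,O)-\bar\Psi(D)|>a\big)\le2e^{-c_1a^2N^2}\qquad(D\in\mathcal D),$$
with $c_1>0$ independent of $D$ and $N$.

A grid of mesh $a$ in $\mathcal D$ has at most $(2C/a+2)^{M+N}$ points. A union bound over the grid and the Lipschitz bound in $D$ give
$$\sup_{D\in\mathcal D}|\Psi(D,O)-\bar\Psi(D)|\to0.$$
For the random $D$ of the theorem, every subsequence has a further subsequence along which, almost surely, (11) holds and eventually $D\in\mathcal D$. Applying (12) to each such realization gives $\Psi(D,O)\to(J^t\epsilon)_v$.

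Finally, $J$ has nonnegative entries by (10) and (11). For positive $\epsilon$, the norm $|J^t\epsilon|$ is therefore comparable to the norm of $J^t$. Gelfand's formula and the Perron–Frobenius theorem give the growth rate $\rho(J)$. This proves Theorem 3(a). ∎
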